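# A Short Proof of the Spline Confidence Envelope Theorem for the Covariance Function of Dense Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Cao, Wang, Li and Yang that their spline confidence envelopes for a covariance function have asymptotically exact coverage. The setting is theirs: a dense regular grid, finitely many independent principal component scores, a positive limiting variance, and their conditions on smoothness, moments and knots. The proof rests on one deterministic lemma, elementary moment bounds and the finite-dimensional central limit theorem. It gives the theorem as stated when the Hölder exponent in their assumption on the eigenfunctions equals one, which is the value their bias bound requires. For smaller exponents the statement can fail. We show that it holds exactly when the deterministic spline bias is uniformly $o(n^{-1/2})$.

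**Keywords:** B-spline, confidence envelope, covariance function, functional data, least squares projection, oracle efficiency.

## 1 Introduction

The covariance function determines the principal components of functional data, and hence the many methods built on them ([11]). To judge the shape of an estimated covariance surface, one needs a confidence region valid at all points at once. Cao, Wang, Li and Yang [3] constructed such a region around a tensor product spline estimator. Their main result, Theorem 2.2, asserts that its coverage is asymptotically exact. A journal version appeared as [4]; the hypotheses and statement numbers used here are those of the report [3].

The data are $n$ i.i.d. curves, observed with error on the grid $T_1=\{j/N:1\le j\le N\}$:

$$
Y_i(t)=m(t)+X_i(t)+e_i(t),\qquad X_i=\sum_{k=1}^{\kappa}\xi_{ik}\phi_k,\qquad e_i(j/N)=\sigma(j/N)\varepsilon_{ij}. \tag{1}
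$$

The scores $\xi_{ik}$ and the i.i.d. errors $\varepsilon_{ij}$ have mean zero and variance one, and the $\phi_k$ are rescaled eigenfunctions. The target is $G(x,x')=\sum_k\phi_k(x)\phi_k(x')$.

The proof in [3] bounds the inverse of a univariate Gram matrix, passes to its Kronecker square, and then to the empirical Gram matrix. It splits the error of the estimated mean into three parts and bounds the cross product of each with the centered data. It also uses a projection theorem from [9], almost sure maximal bounds as in [13], and a Skorohod representation.

Related work treats other estimators or designs. Uniform rates for local linear and penalized spline estimators are in [10, 15]. Bands for stationary covariances are obtained in [12] by smoothing each curve and applying strong approximation. The closest results are [1] and [2]. Berger and Holzmann [1] prove a uniform central limit theorem for smoothers with locally supported weights. They allow rough curves, assume sub-Gaussian errors and use the Hanson–Wright inequality. Cai, Li and Hu [2] treat tensor product splines under random designs ranging from sparse to dense, through a Gaussian coupling in growing dimension.

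Our proof needs no exponential inequality, truncation, coupling or tightness argument, and uses no result of [3]. It rests on three observations.

1. A least squares spline is bounded by a constant times the largest local average of its data. One argument, carried out cell by cell, proves this for both the mean fit and the off-diagonal covariance fit.
2. Centering at the sample mean cancels all cross products caused by estimating $m$. Two squares remain, and both are small.
3. All measurement error terms can be bounded together, by replacing a maximum of squares with their sum. This suffices because the number of knots is assumed to be $o(N^{1/3})$.

The individual devices are known. Uniform stability of spline regression is studied in [9]. Bounding eigenvalues cell by cell is standard for finite elements ([14]). Approximating the inverse of a banded matrix by polynomials in that matrix is the method of [7], applied to tensor product splines in [16]. Counting overlapping pairs goes back to [8] and is central in [2]. The estimator of [1] is centered at the sample mean, and its error is likewise split into bias, curve and noise terms. Asymptotic normality of the covariance of fully observed curves is classical ([5]). Our contribution is to combine these devices into a short proof and to determine exactly when the theorem holds.

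Section 2 defines the estimator and states the results. Section 3 decomposes the error. Section 4 shows that the bias condition is necessary. All proofs are in the Appendix, where A.1–A.4 establish the main theorem.

## 2 Main results

Write $(f\otimes g)(x,x')=f(x)g(x')$ and $f^{\otimes2}=f\otimes f$. Let $\|f\|_\infty$ be the supremum of $|f|$ over its domain. A bar denotes an average over $i=1,\dots,n$, and $a_n\ll b_n$ means $a_n=o(b_n)$.

Fix orders $p_1\ge1$ and $p_2\ge2$. For $d=1,2$, consider the splines of order $p_d$ on $[0,1]$ with $N_{s_d}$ equally spaced simple interior knots, at spacing $h_d=1/(N_{s_d}+1)$. Let $\mathcal H_d$ be the $d$-fold tensor product of this space, and put $T_2=\{(s,t)\in T_1^2:s\ne t\}$. For a function $y$ defined on $T_d$, let

$$
S_dy=\operatorname*{argmin}_{g\in\mathcal H_d}\sum_{t\in T_d}\{y(t)-g(t)\}^2 .
$$

With $U_i=Y_i-m$, the mean estimator, the covariance estimator and the oracle estimator of [3] are

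$$
\hat m=S_1\bar Y,\qquad 
\hat G=S_2\Big\{\frac1n\sum_{i=1}^n(Y_i-\hat m)^{\otimes2}\Big\},\qquad 
\tilde G=S_2\Big\{\frac1n\sum_{i=1}^nU_i^{\otimes2}\Big\}. \tag{2}
$$

For $\nu\in(0,1]$, let $C^{q,\nu}$ consist of the functions on $[0,1]$ whose $q$th derivative is $\nu$-Hölder continuous. The assumptions of [3] are the following.

**(A1)** $m\in C^{p_1-1,1}$.

**(A2)** $\sigma\in C^{0,\nu}$, every $\phi_k\in C^{p_2-1,\nu}$, and $\min_xG(x,x)>0$.

**(A3)** $n^{1/(4p_1)}\ll N_{s_1}\ll N$, $\ n^{1/(2p_2)}\ll N_{s_2}\ll\min(N^{1/3},n^{1/3})$, and $N_{s_2}\ll N_{s_1}^{p_1}$.

**(A4)** $\kappa<\infty$. The variables $\xi_{ik}$ and $\varepsilon_{ij}$ are all independent and have finite moments of some order greater than four.

Under (A3), the fits in (2) are unique for large $n$, by Lemma A.1. The first result is oracle efficiency, here in mean square.

**Proposition 2.1.** *Under (A1)–(A4),*

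$$
E\|\hat G-\tilde G\|_\infty^2=O\big(h_1^{4p_1}+n^{-2}h_2^{-2}\big)=o(n^{-1}).
$$

Inference on $G$ also requires the deterministic bias to be negligible:

$$
n^{1/2}\|S_2G-G\|_\infty\to0. \tag{3}
$$

Proposition 3.1 shows that the bias is $O(h_2^{p_2-1+\nu})$, so **(3) follows from (A2) and (A3) when $\nu=1$**. The proof in [3] uses the order $h_2^{p_2}$ (Theorem A.1 there), which corresponds to this case. Section 4 discusses $\nu<1$.

Put

$$
V(x,x')=G(x,x')^2+G(x,x)G(x',x')+\sum_{k=1}^\kappa(E\xi_{1k}^4-3)\phi_k^2(x)\phi_k^2(x').
$$

**Theorem 2.1.** *Assume (A1)–(A4). If $\nu=1$, or more generally if (3) holds, then $nE\{\hat G(x,x')-G(x,x')\}^2\to V(x,x')$ uniformly on $[0,1]^2$.*

Let $Z_{kl}$, $1\le k\le l\le\kappa$, be independent standard normal variables, and define

$$
\zeta_Z=V^{-1/2}\Big\{\sum_{k<l}Z_{kl}(\phi_k\otimes\phi_l+\phi_l\otimes\phi_k)+\sum_k(E\xi_{1k}^4-1)^{1/2}Z_{kk}\,\phi_k^{\otimes2}\Big\}. \tag{4}
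$$

As in [3], this definition presupposes $V>0$ on $[0,1]^2$. That is automatic unless some score takes only the values $\pm1$; see the end of A.4. Define $Q_{1-\alpha}$ by $P(\|\zeta_Z\|_\infty\le Q_{1-\alpha})=1-\alpha$, and let $z_{1-\alpha/2}$ be the standard normal quantile. The main theorem follows.

**Theorem 2.2.** *Assume (A1)–(A4) and $V>0$. If $\nu=1$, or more generally if (3) holds, then for every $\alpha\in(0,1)$,*

$$
P\Big\{\sup_{(x,x')\in[0,1]^2}n^{1/2}|\hat G(x,x')-G(x,x')|\,V^{-1/2}(x,x')\le Q_{1-\alpha}\Big\}\to1-\alpha, \tag{5}
$$

*and, for every $(x,x')\in[0,1]^2$,*

$$
P\Big\{n^{1/2}|\hat G(x,x')-G(x,x')|\,V^{-1/2}(x,x')\le z_{1-\alpha/2}\Big\}\to1-\alpha. \tag{6}
$$

Thus $\hat G\pm n^{-1/2}Q_{1-\alpha}V^{1/2}$ is a simultaneous envelope of asymptotic level $1-\alpha$. Replacing $Q_{1-\alpha}$ by $z_{1-\alpha/2}$ gives pointwise intervals.

**Remark 1.** The proofs use less than (A1)–(A4). Fourth moments and a bounded $\sigma$ suffice. Apart from (3), the knots need only satisfy $n^{1/(4p_1)}\ll N_{s_1}\ll N$ and $1\ll N_{s_2}\ll\min(N^{1/3},n^{1/2})$.

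## 3 Error structure of the estimator

We first isolate the effect of estimating the mean. Let $w=\bar Y-\hat m$ on $T_1$. Then $Y_i-\hat m=(U_i-\bar U)+w$, and the functions $U_i-\bar U$ sum to zero. Therefore

$$
\frac1n\sum_i(Y_i-\hat m)^{\otimes2}=\frac1n\sum_iU_i^{\otimes2}-\bar U^{\otimes2}+w^{\otimes2}.
$$

Since $S_2$ is linear,

$$
\hat G-\tilde G=S_2(w^{\otimes2})-S_2(\bar U^{\otimes2}). \tag{7}
$$

Next, collect the measurement error terms in $W_i=U_i^{\otimes2}-X_i^{\otimes2}$. The sampling error of the unobserved curves is

$$
\Delta_n=\frac1n\sum_iX_i^{\otimes2}-G=\sum_{k,l=1}^\kappa D_{kl}\,\phi_k\otimes\phi_l,\qquad D_{kl}=\frac1n\sum_i\xi_{ik}\xi_{il}-\mathbf 1\{k=l\}. \tag{8}
$$

Then $\tilde G=S_2(G+\Delta_n+\bar W)$, so

$$
\hat G-G=\Delta_n+(S_2G-G)+R_n,\qquad R_n=(S_2\Delta_n-\Delta_n)+S_2\bar W+(\hat G-\tilde G). \tag{9}
$$

**Proposition 3.1.** *Under (A2)–(A4), $\|S_2G-G\|_\infty=O(h_2^{p_2-1+\nu})$, and*

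$$
E\|S_2\Delta_n-\Delta_n\|_\infty^2=o(n^{-1}),\qquad E\|S_2\bar W\|_\infty^2=O\{(nNh_2^3)^{-1}\}=o(n^{-1}).
$$

Under (A1)–(A4), Propositions 2.1 and 3.1 therefore give, for every $\nu\in(0,1]$,

$$
E\|R_n\|_\infty^2=o(n^{-1}). \tag{10}
$$

The only random term left in (9) is $\Delta_n$, which lies in a fixed finite-dimensional space.

## 4 Choice of knots

By Proposition 3.1, choosing $N_{s_2}\gg n^{1/\{2(p_2-1+\nu)\}}$ within (A3) ensures (3). For $\nu=1$ this is the lower bound already in (A3). For $\nu<1$, (A3) alone is not enough.

**Proposition 4.1.**

*(a) Assume (A1)–(A4) and $V>0$. If (5) and (6) hold for all $\alpha$ and all $(x,x')$, then (3) holds.*

*(b) For every $\nu\in(0,1)$, $p_1\ge1$ and $p_2\ge2$, there are a model and knot sequences satisfying (A1)–(A4) and $V>0$ for which the probability in (5) is zero for all large $n$.*

By (b), Theorem 2.2 of [3] is false if (A2) is read as allowing any $\nu<1$ without a further condition. By (a), our Theorem 2.2 covers every case of that statement in which its conclusion is true.

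## APPENDIX

Throughout, $n$ is large, and $C$ denotes a constant independent of $n$ whose value may change between lines.

### A.1 Preliminaries

We use two textbook facts about splines of order $p$ on $[0,1]$ with knot spacing $h$.

*Basis* ([6], Chapter IX). Let $B$ be the B-spline with knots $0,1,\dots,p$. It is nonnegative and supported on $[0,p]$. Its $p$ polynomial pieces, shifted to $[0,1)$, are linearly independent. The functions $B_J(x)=B(x/h-J)$, $1-p\le J\le h^{-1}-1$, form a basis of the spline space and sum to one on $[0,1]$. At $x=1$ we take left limits. The estimators do not depend on the basis, and this choice makes boundary cells identical to interior ones.

*Approximation* ([6], p. 149). For each $f\in C^{p-1,\nu}$ there is a spline $g$ with

$$
\|f-g\|_\infty\le C_fh^{p-1+\nu}, \tag{A.1}
$$

where $C_f$ does not depend on $h$.

Fix $d\in\{1,2\}$ and write $p=p_d$ and $h=h_d$. Assumption (A3) gives $Nh\to\infty$. When $d=2$, let $J=(J_1,J_2)$ and $B_J=B_{J_1}\otimes B_{J_2}$. Each side of the support of $B_J$ contains at most $L=(p+1)Nh$ points of $T_1$. Define the local averages

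$$
A_J(y)=(Nh)^{-d}\sum_{t\in T_d}B_J(t)y(t),\qquad\text{so that}\qquad |A_J(y)|\le(p+1)^d\|y\|_\infty. \tag{A.2}
$$

**Lemma A.1.** *Suppose $Nh\to\infty$. For large $n$, $S_d$ is a well-defined linear map that reproduces $\mathcal H_d$, and for all $y$,*

$$
\|S_dy\|_\infty\le C\max_J|A_J(y)|.
$$

**Proof.** The coefficient vector $\mathbf a$ of $S_dy$ solves the normal equations $\mathbf H\mathbf a=(A_J(y))_J$, where $H_{JJ'}=A_J(B_{J'})$. For any vector $\mathbf a$, grouping the design points by knot cells $I$ gives

$$
\mathbf a^{\mathrm T}\mathbf H\mathbf a=(Nh)^{-d}\sum_{t\in T_d}\Big\{\sum_Ja_JB_J(t)\Big\}^2=\sum_I\mathbf a_I^{\mathrm T}\mathbf M_I\mathbf a_I .
$$

Here $\mathbf a_I$ lists the coefficients of the $p^d$ B-splines that are nonzero on $I$. The matrix $\mathbf M_I$ is their Gram matrix over $T_d\cap I$, with weight $(Nh)^{-d}$ at each point.

Rescale $I$ to the unit cube. These B-splines become $p^d$ linearly independent polynomials, the same for all $I$ and $n$. Let $\mathbf M$ be their positive definite Gram matrix in $L^2[0,1]^d$. The entries of $\mathbf M_I$ are Riemann sums of mesh $1/(Nh)$ for those of $\mathbf M$. For $d=2$, at most $Nh+1$ diagonal points are omitted, each of weight $(Nh)^{-2}$. Hence

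$$
\mathbf M_I=\mathbf M+O\{1/(Nh)\}\quad\text{uniformly in }I.
$$

Each $a_J$ occurs in at least one and at most $p^d$ of the vectors $\mathbf a_I$. So for large $n$ the eigenvalues of $\mathbf H$ lie in a fixed interval $[c_1,c_2]$ with $0<c_1<c_2$. In particular $\mathbf H$ is invertible, which proves the first assertion.

The matrix $\mathbf K=\mathbf{Id}-\mathbf H/c_2$ has spectral norm at most $\rho=1-c_1/c_2<1$. Also $K_{JJ'}=0$ if $J$ and $J'$ differ by $p$ or more in some coordinate. Thus each row of $\mathbf K^r$ has at most $(2rp+1)^d$ nonzero entries, each of modulus at most $\rho^r$. The absolute row sums of $\mathbf H^{-1}=c_2^{-1}\sum_{r\ge0}\mathbf K^r$ are therefore at most

$$
C=c_2^{-1}\sum_{r\ge0}(2rp+1)^d\rho^r<\infty .
$$

Since the $B_J$ are nonnegative and sum to one, the solution of the normal equations satisfies $\|S_dy\|_\infty\le\max_J|a_J|\le C\max_J|A_J(y)|$. $\square$

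For $g\in\mathcal H_d$ we have $S_df-f=S_d(f-g)-(f-g)$. The lemma and (A.2) then give $\|S_df-f\|_\infty\le C\|f-g\|_\infty$. Take for $g$ the approximant in (A.1), or a tensor product of two such approximants. This yields, under (A1) and (A2) respectively,

$$
\|S_1m-m\|_\infty\le Ch_1^{p_1},\qquad \|S_2(\phi_k\otimes\phi_l)-\phi_k\otimes\phi_l\|_\infty\le Ch_2^{p_2-1+\nu}. \tag{A.3}
$$

From now on, $A_J$ and $L$ refer to $d=2$.

### A.2 Proof of Proposition 2.1

For a function $u$ on $T_1$, let $\|u\|_N^2=N^{-1}\sum_{t\in T_1}u(t)^2$. Suppose $u=u_1+u_2$. By the Cauchy–Schwarz inequality, the sum of $|u|$ over at most $L$ grid points is at most $L\|u_1\|_\infty+(LN)^{1/2}\|u_2\|_N$. Now $|A_J(u^{\otimes2})|$ is at most $(Nh_2)^{-2}$ times a product of two such sums. Lemma A.1 gives

$$
\|S_2(u^{\otimes2})\|_\infty\le C\big(\|u_1\|_\infty^2+h_2^{-1}\|u_2\|_N^2\big). \tag{A.4}
$$

Apply this to $\bar U=0+\bar U$ and to $w=(m-S_1m)+(\bar U-S_1\bar U)$. The definition of least squares gives $\|\bar U-S_1\bar U\|_N\le\|\bar U\|_N$. By (7) and (A.3),

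$$
\|\hat G-\tilde G\|_\infty\le C\big(h_1^{2p_1}+h_2^{-1}\|\bar U\|_N^2\big).
$$

For each $t$, the $U_i(t)$ are i.i.d. and centered. Jensen's inequality and expansion of the fourth power give

$$
E\|\bar U\|_N^4\le\max_tE\bar U(t)^4\le3n^{-2}\max_tEU_1(t)^4\le Cn^{-2}.
$$

This proves the stated bound, which is $o(n^{-1})$ by (A3). $\square$

### A.3 Proof of Proposition 3.1

Since $G=\sum_k\phi_k^{\otimes2}$, the bias bound follows from (A.3). Since $ED_{kl}^2\le C/n$, (8) and (A.3) also give

$$
E\|S_2\Delta_n-\Delta_n\|_\infty^2\le Cn^{-1}h_2^{2(p_2-1+\nu)}=o(n^{-1}).
$$

For $(s,t)\in T_2$,

$$
W_1(s,t)=X_1(s)e_1(t)+e_1(s)X_1(t)+e_1(s)e_1(t).
$$

These variables have uniformly bounded second moments. Given $X_1$ they are centered, because $s\ne t$. If $\{s,t\}$ and $\{s',t'\}$ are disjoint, then $W_1(s,t)$ and $W_1(s',t')$ are also independent given $X_1$, and hence uncorrelated.

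In the support of $B_J$, at most $4L^3$ ordered pairs of design points $(s,t),(s',t')$ satisfy one of $s=s'$, $s=t'$, $t=s'$, $t=t'$. As the $W_i$ are i.i.d. and centered,

$$
EA_J(\bar W)^2=\frac1nEA_J(W_1)^2\le\frac{CL^3}{n(Nh_2)^4}\le\frac C{nNh_2}.
$$

There are $O(h_2^{-2})$ indices $J$, so Lemma A.1 gives

$$
E\|S_2\bar W\|_\infty^2\le C\sum_JEA_J(\bar W)^2\le\frac C{nNh_2^3}.
$$

This is $o(n^{-1})$ because $N_{s_2}\ll N^{1/3}$. $\square$

### A.4 Proofs of Theorems 2.1 and 2.2

By (A4), the variables $\xi_{1k}\xi_{1l}$ for $k<l$ and $\xi_{1k}^2-1$ are centered and mutually uncorrelated. Their variances are $1$ and $E\xi_{1k}^4-1$ respectively. Hence (8) gives

$$
nE\Delta_n^2=\sum_{k<l}(\phi_k\otimes\phi_l+\phi_l\otimes\phi_k)^2+\sum_k(E\xi_{1k}^4-1)(\phi_k^{\otimes2})^2=V. \tag{A.5}
$$

The last equality holds because the first sum, evaluated at $(x,x')$, equals $G(x,x)G(x',x')+G(x,x')^2-2\sum_k\phi_k^2(x)\phi_k^2(x')$.

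**Proof of Theorem 2.1.** By (3), (9) and (10),

$$
nE\|\hat G-G-\Delta_n\|_\infty^2\to0. \tag{A.6}
$$

Since $V$ is bounded, the claim follows from (A.5) and Minkowski's inequality. $\square$

**Proof of Theorem 2.2.** The function $V$ is continuous and positive, so it is bounded away from zero. Put $\zeta_n=n^{1/2}V^{-1/2}\Delta_n$. By (A.6),

$$
\|n^{1/2}V^{-1/2}(\hat G-G)-\zeta_n\|_\infty=o_p(1).
$$

By the multivariate central limit theorem, $(n^{1/2}D_{kl})_{k\le l}$ converges in law to the vector with entries $Z_{kl}$ for $k<l$ and $(E\xi_{1k}^4-1)^{1/2}Z_{kk}$ for $k=l$. One fixed linear map sends these two vectors to $\zeta_n$ and $\zeta_Z$. It is continuous in the supremum norm, since its domain is finite-dimensional. Consequently

$$
\|\zeta_n\|_\infty\to_d\|\zeta_Z\|_\infty,\qquad \zeta_n(x,x')\to_d\zeta_Z(x,x')\sim N(0,1),
$$

where the variance is one by (A.5).

Slutsky's lemma now gives (6). It also gives (5), provided $\|\zeta_Z\|_\infty$ has no atoms. For $q>0$, the set of vectors $(Z_{kl})$ with $\|\zeta_Z\|_\infty=q$ meets each ray from the origin at most once, so it is a Lebesgue null set. There is no atom at zero, because $\|\zeta_Z\|_\infty\ge|\zeta_Z(0,0)|>0$ almost surely. $\square$

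Formula (A.5) also shows that $V(x,x')\ge c\,G(x,x)G(x',x')$, where $c=\min\{1,\min_k(E\xi_{1k}^4-1)/2\}$. Under (A2), therefore, $V>0$ unless some $\xi_{1k}^2$ equals one almost surely.

### A.5 Proof of Proposition 4.1

(a) Consider the deterministic function $\beta_n=n^{1/2}V^{-1/2}(S_2G-G)$. Neither (9), (10) nor the limit law of $\zeta_n$ uses (3). Thus

$$
\|n^{1/2}V^{-1/2}(\hat G-G)-\zeta_n-\beta_n\|_\infty=o_p(1).
$$

Suppose $\beta_n(x,x')\to\beta\in[-\infty,\infty]$ along a subsequence. The probability in (6) then tends to $P\{|N(0,1)+\beta|\le z_{1-\alpha/2}\}$, which equals $1-\alpha$ only if $\beta=0$. So $\beta_n\to0$ pointwise.

Let $F$ be the finite-dimensional span of the functions $V^{-1/2}(\phi_k\otimes\phi_l)$, and fix $q>0$. Since $P(\|\zeta_Z\|_\infty\le q)>0$, there is an $\alpha$ with $Q_{1-\alpha}\le q$. By (5), the event $\|\zeta_n+\beta_n\|_\infty\le2q$ has positive probability for large $n$. As $\zeta_n\in F$, the distance from $\beta_n$ to $F$ is then at most $2q$.

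Since $q$ is arbitrary, there are $f_n\in F$ with $\|\beta_n-f_n\|_\infty\to0$. The $f_n$ tend to zero pointwise, and hence uniformly, because $F$ is finite-dimensional. Thus $\|\beta_n\|_\infty\to0$. This gives (3), since $V$ is bounded.

(b) Let $a=p_2-1+\nu$, which is not an integer. Take $\kappa=1$, $\phi_1(x)=1+x^a$, $m=0$, $\sigma=1$, and standard normal scores and errors. Let $N=n$, and use the knot numbers recommended in Section 4 of [3]:

$$
N_{s_1}=\lfloor n^{1/(4p_1)}\log n\rfloor,\qquad N_{s_2}=\lfloor n^{1/(2p_2)}\log\log n\rfloor .
$$

Since $p_2\ge2$, (A1)–(A4) hold. Also $V=2G^2>0$.

On $[0,h_2]$, the function $\hat G(\cdot,0)$ is a polynomial of degree less than $p_2$, whereas $G(x,0)=1+x^a$. Let $c>0$ be the uniform distance on $[0,1]$ from $x^a$ to such polynomials. By scaling, $\|\hat G-G\|_\infty\ge ch_2^a$ for every sample. Finally,

$$
n^{1/2}h_2^a\sim n^{(1-\nu)/(2p_2)}(\log\log n)^{-a}\to\infty .
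$$

Since $V$ is bounded, the event in (5) is empty for large $n$. $\square$
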